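# Notes on the choice of the mean and the existence of solutions in the Heuristic Rating Estimation approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Heuristic Rating Estimation (HRE) approach derives unknown values from a reciprocal matrix of pairwise comparisons and a set of reference values. Each unknown value is required to be a mean of the estimates supplied by the other concepts. For the arithmetic mean the equations are linear, but may have no positive solution. For the geometric mean a solution always exists, but it is not linear in the reference values.

This article asks which means guarantee a positive solution for reciprocal matrices of every size. A necessary and sufficient condition is proven for means defined by a continuous, strictly increasing relative deviation. In particular, the arithmetic mean with positive weights $f(m_{ij})$ gives this guarantee if and only if $f(1/x)=x^{p}f(x)$ for some $p\ge1$. Any other $f$ fails on some matrices of arbitrarily small inconsistency. For complete matrices the monotone members of this family are identified, and the weights $1/\sqrt{m_{ij}}$ are shown to be, up to a constant factor, the only ones that minimise the worst-case discrepancy from a single reference at a given level of Koczkodaj's inconsistency.

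## 1 Introduction

Comparing objects two at a time is a technique that goes back at least to Llull [3]. Its best-known quantitative form is Saaty's Analytic Hierarchy Process [17], later supplemented with procedures for incomplete data [7] and with local measures of inconsistency [8]. The *Heuristic Rating Estimation (HRE)* approach [9] adds a set of reference concepts whose values are known in advance. Every remaining value is set equal to the arithmetic mean of the estimates obtained from the other concepts. This gives a linear system $A\mu=b$.

The system need not have a positive solution. Kułakowski [10] proved that it has one when Koczkodaj's inconsistency index is below an explicit bound. For a fixed number of references that bound tends to zero as the matrix grows. Conditions for incomplete matrices appear in [13], and a sharp bound on Saaty's index ensuring that $A$ is invertible appears in [18]. If the arithmetic mean is replaced by the geometric one, no condition is needed [12, 13, 18], but linearity in the reference values is lost.

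These works fix the mean and ask which data it can handle. Here the question is reversed: *which means can handle all data, and is any of them linear?* Theorem 2 answers the first part for the class of deviation heuristics (Def. 3), on reciprocal matrices of unrestricted size. The class contains both known variants of HRE, all power means, and their versions with weights depending on the comparison value. Theorem 3 lists the weighted arithmetic means that qualify. For complete matrices, Theorems 4 and 5 narrow this list, first by monotonicity and then by accuracy, to the single rule

$$\mu(c_i)=\frac{\sum_{j\neq i}\sqrt{m_{ij}}\,\mu(c_j)}{\sum_{j\neq i}\sqrt{m_{ji}}}.$$

Several ingredients come from elsewhere. Defining a mean by a vanishing sum of deviations is due to Daróczy [6], and monotone implicit scoring equations are studied by Chebotarev and Shamis [1]. Without reference values, the case $p=1$ of Theorem 3 is an instance of the fair bets method [5, 14], to which Rank Centrality [15] also belongs. Its solvability is classical. The corresponding functional equation describes the balancing functions of Markov chain Monte Carlo [19]. The equations of weighted least squares [2] are an instance of $p=2$. The contribution of this article is the characterisations, and above all their necessity parts.

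## 2 Preliminaries

### 2.1 Pairwise comparisons method

Let $C=\{c_1,\dots,c_n\}$ be a set of concepts and let $\mathbb R_+=(0,\infty)$. The number $m_{ij}\in\mathbb R_+$ is an expert's assessment of the ratio between the values of $c_i$ and $c_j$. The notation $i\sim j$ means that $i\ne j$ and the two concepts have been compared.

**Definition 1.** A *PC matrix* is an array $M=(m_{ij})$ with $m_{ii}=1$ and $m_{ji}=1/m_{ij}$ for $i\sim j$, for which the graph of the relation $\sim$ is connected. It is *complete* if all pairs have been compared.

**Definition 2.** *Koczkodaj's inconsistency index* [8] of a complete PC matrix is

$$\mathcal K(M)\overset{df}{=}1-\min_{i,j,l}\,m_{ij}m_{jl}m_{li}.$$

By reciprocity this agrees with the usual formula. With $\alpha=1-\mathcal K(M)$, all $i,j,l$ satisfy

$$\alpha\,m_{ij}m_{jl}\le m_{il}\le\alpha^{-1}m_{ij}m_{jl}.\tag{1}$$

### 2.2 Heuristic Rating Estimation approach

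The concepts are divided into the unknown ones $c_1,\dots,c_k$ and $r=n-k\ge1$ references $c_{k+1},\dots,c_n$. Write $\mu_i=\mu(c_i)$. The values $\mu_{k+1},\dots,\mu_n\in\mathbb R_+$ are given. Each $j\sim i$ supplies the estimate $m_{ij}\mu_j$ of $\mu_i$. For a complete matrix the original heuristic requires

$$\mu_i=\frac1{n-1}\sum_{j\ne i}m_{ij}\mu_j,\qquad i=1,\dots,k.\tag{2}$$

For $v\in\mathbb R_+^n$ let $y_{ij}(v)\overset{df}{=}m_{ij}v_j/v_i$. Equation (2) says that the relative deviations $y_{ij}(\mu)-1$ sum to zero over $j$. Other means arise from other ways of measuring a deviation.

**Definition 3.** A *deviation heuristic*, in short a *heuristic*, is a function $D:\mathbb R_+^2\to\mathbb R$ such that, for every $x$, the map $y\mapsto D(x,y)$ is continuous, strictly increasing and zero at $y=1$. Put

$$R_i(v)\overset{df}{=}\sum_{j\sim i}D\big(m_{ij},y_{ij}(v)\big).$$

A *solution* is a vector $\mu\in\mathbb R_+^n$ that has the prescribed reference values and satisfies $R_1(\mu)=\dots=R_k(\mu)=0$. The heuristic is *unconditional* if a solution exists for every PC matrix, every non-empty reference set and all reference values.

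No regularity in $x$ is assumed. When the other values are fixed, the equation $R_i=0$ has exactly one root $\mu_i$. It lies between the smallest and the largest estimate, so it is a mean of the estimates. The arithmetic and geometric variants of HRE, including their incomplete forms [13], correspond to $D=y-1$ and $D=\ln y$. The power mean of order $q\ne0$ corresponds to $D=(y^q-1)/q$.

**Lemma 1.** *For any heuristic and any data there is at most one solution.*

*Proof.* Let $u,v$ be solutions and suppose that $\max_i u_i/v_i>1$. The set on which the maximum is attained contains no reference. By connectedness it contains some $i$ with a neighbour outside the set. Then $y_{ij}(u)\le y_{ij}(v)$ for all $j\sim i$, with strict inequality for that neighbour. Hence $R_i(u)<R_i(v)$, a contradiction. Thus $u\le v$, and by symmetry $u=v$. ∎

### 2.3 Linear heuristics and M-matrices

**Definition 4.** The *linear heuristic* with weight function $f:\mathbb R_+\to\mathbb R_+$ is $D(x,y)=f(x)(y-1)$. It requires

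$$\mu_i=\frac{\sum_{j\sim i}f(m_{ij})\,m_{ij}\mu_j}{\sum_{j\sim i}f(m_{ij})},\qquad i=1,\dots,k.$$

For a complete matrix this is a system $A\mu=b$ in the $k$ unknown values, where

$$a_{ii}=\sum_{j\ne i}f(m_{ij}),\qquad a_{ij}=-f(m_{ij})m_{ij}\ \ (j\neq i),\qquad b_i=\sum_{j>k}f(m_{ij})m_{ij}\mu_j.$$

The constant function $f=1/(n-1)$ gives the matrix $A$ and the vector $b$ of [10].

**Theorem 1** (see [16]). *For a real square matrix $A$ with non-positive off-diagonal entries the following are equivalent: $A$ is a nonsingular M-matrix; $A^{-1}$ exists and is entrywise non-negative; $Av>0$ for some $v>0$.*

Since $b>0$, a linear heuristic has a solution on a complete matrix exactly when $A$ is a nonsingular M-matrix.

## 3 Deviation based condition for the existence of a solution

A comparison enters the equations of both concepts involved, pulling one value up and the other down. The existence of a solution depends on the balance between these two effects. For $p\in\mathbb R$ let us denote

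$$E_p(x,y)\overset{df}{=}x^pD(x,y)+y^pD(1/x,1/y).$$

For $v\in\mathbb R_+^n$ and $y_{ij}=y_{ij}(v)$ we have $y_{ji}=1/y_{ij}$ and $v_j=y_{ij}v_i/m_{ij}$. Therefore

$$v_i^pD(m_{ij},y_{ij})+v_j^pD(m_{ji},y_{ji})=(v_i/m_{ij})^p\,E_p(m_{ij},y_{ij}).\tag{3}$$

**Theorem 2.** *Let $D$ be a deviation heuristic and fix $r\ge1$. The following are equivalent.*

1. *A solution exists for all complete PC matrices with $r$ references, any number of unknown concepts and any reference values.*
2. *$D$ is unconditional.*
3. *Both of the following conditions hold:*
   - **(U)** *$\lim_{y\to0}D(x,y)=-\infty$ for all $x$, or there is $p\in\mathbb R$ with $E_p(x,y)\le0$ for all $x,y$;*
   - **(L)** *$\lim_{y\to\infty}D(x,y)=+\infty$ for all $x$, or there is $p\in\mathbb R$ with $E_p(x,y)\ge0$ for all $x,y$.*

Condition (U) keeps the values from escaping to infinity, and (L) keeps them away from zero. Their necessity rests on the next lemma. It shows that, if no exponent $p$ exists, comparisons can be arranged so that all the unknown concepts push one another upwards.

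**Lemma 2.** *Let $1<\gamma\le\infty$. Suppose that no $p\in\mathbb R$ satisfies $E_p(x,y)\le0$ for all $x>0$ and $1/\gamma<y<\gamma$. Then there is a finite set $V\subset\mathbb R_+$ with the following property. For every $B>0$ there are a complete PC matrix of some order $k$ and a vector $v\in V^k$ such that, for all $i,j$,*

$$1/\gamma<y_{ij}(v)<\gamma\qquad\text{and}\qquad R_i(v)>B.$$

*Proof.* On the set $P=\{(x,y):x>0,\ 1<y<\gamma\}$ define the positive functions

$$g(x,y)=\frac{D(x,y)}{-D(1/x,1/y)},\qquad t(x,y)=\frac yx.$$

Both are continuous in $y$. On $P$ the inequality $E_p\le0$ is equivalent to $g\le t^p$. Moreover, $E_p(x,1)=0$ and $E_p(1/x,1/y)=(xy)^{-p}E_p(x,y)$. So the assumption says that no $p$ satisfies $g\le t^p$ on the whole of $P$.

Let $P_+$ and $P_-$ be the non-empty subsets of $P$ on which $t>1$ and $t<1$ respectively. On these sets put $\sigma=\ln g/\ln t$. Suppose that $\sup_{P_+}\sigma\le\inf_{P_-}\sigma$. Then both numbers are finite, and any $p$ between them gives $g\le t^p$ on $P_+\cup P_-$. By continuity in $y$ the same holds on $P$, which is impossible.

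Hence there are points $(x_\pm,y_\pm)\in P_\pm$ with $\sigma_+>\sigma_-$. After a small change of $y_+$ we may assume that $\ln t_+/\ln t_-$ is rational. Choose integers $\nu_\pm\ge2$ with

$$\nu_+\ln t_+=-\nu_-\ln t_-=\lambda>0.$$

Then $\nu_+\ln g_++\nu_-\ln g_-=\lambda(\sigma_+-\sigma_-)>0$. List the first point $\nu_+$ times and the second $\nu_-$ times. This gives points $(x_l,y_l)\in P$, indexed modulo $s=\nu_++\nu_-$, with

$$\prod_l t_l=1,\qquad\prod_l g_l>1.\tag{4}$$

By the first relation there are $w_l>0$ with $w_{l+1}=t_lw_l$ for all $l$. Let $V$ be the set of these numbers.

Next, given $B$, there are positive integers $N_l$ such that

$$N_l\,D(x_l,y_l)+N_{l-1}\,D(1/x_{l-1},1/y_{l-1})>B\qquad\text{for all }l.\tag{5}$$

Indeed, the left side is positive when $N_l/N_{l-1}$ exceeds $-D(1/x_{l-1},1/y_{l-1})/D(x_l,y_l)$. By (4) the product of these $s$ lower bounds is less than $1$. So all of them can be exceeded by positive real numbers $N_l$, and hence by rational ones. Multiplying by a suitable large integer gives (5).

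Let $N=\max_lN_l$. Take one concept for each pair $(l,h)\in\mathbb Z_s\times\mathbb Z_N$, and let its coordinate in $v$ be $w_l$. Compare $(l,h)$ with each of

$$(l+1,h+1),\ \dots,\ (l+1,h+N_l),$$

with the result $x_l$, and fill in the reciprocal entries. Since $s\ge3$, no entry is prescribed twice. For these pairs $y_{ij}(v)=x_lt_l=y_l$. For every remaining pair put $m_{ij}=v_i/v_j$, so that $y_{ij}(v)=1$ and the deviation is zero. For $i=(l,h)$ the number $R_i(v)$ is now the left side of (5). ∎

*Proof of Theorem 2.* The implication 2 ⇒ 1 is immediate.

*1 ⇒ 3.* Suppose that (U) fails. Then there are $x_0$ and $\beta>0$ with $D(x_0,y)>-\beta$ for all $y$, and Lemma 2 applies with $\gamma=\infty$. Take the matrix and the vector $v$ that it provides for $B=r\beta$. Append $r$ references of value $1$, with mutual comparisons $1$ and with $m_{ij}=x_0$ for $i\le k<j$.

Let $\mu$ be any positive vector, and let $i\le k$ minimise $\mu_i/v_i$. Then $y_{ij}(\mu)\ge y_{ij}(v)$ for all $j\le k$, so

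$$R_i(\mu)>B-r\beta=0.\tag{6}$$

There is no solution, contrary to statement 1. Hence (U) holds.

Now consider the heuristic $D^*(x,y)=-D(1/x,1/y)$. A vector $\mu$ is a solution for $D$ and $M$ exactly when $(1/\mu_i)_i$ is a solution for $D^*$ and $M^T$ with the inverted reference values. So $D^*$ also satisfies statement 1, and therefore (U). Since $E_p^*(x,y)=-(xy)^pE_{-p}(x,y)$, condition (U) for $D^*$ is condition (L) for $D$.

*3 ⇒ 2.* Fix the data, and keep the reference coordinates of $v$ at their prescribed values. For an integer $T\ge2$ consider the continuous map of the cube $[1/T,T]^k$ into itself that replaces each $v_i$ by the point of $[1/T,T]$ nearest to $v_i+R_i(v)$. By Brouwer's theorem it has a fixed point $v=v(T)$. At this point

$$R_i(v)\ge0\ \text{ if }v_i>1/T,\qquad R_i(v)\le0\ \text{ if }v_i<T.\tag{7}$$

It is enough to show that $v(T)$ lies in the interior of the cube for large $T$.

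Suppose that $\max_{i\le k}v_i=T$ for infinitely many $T$. Pass to a subsequence along which every $v_i/T$ converges, and let $J$ be the set of indices with a positive limit. This set is non-empty and contains no reference. By (7), $R_i(v)\ge0$ for $i\in J$ and large $T$. For $i\in J$ and $j\sim i$ the ratio $y_{ij}(v)$ is bounded above, and it tends to $0$ if $j\notin J$. By connectedness there is at least one pair $i\sim j$ with $i\in J$ and $j\notin J$.

Under the first alternative of (U), $R_i(v)\to-\infty$ for the index $i$ of such a pair, which is a contradiction. Under the second alternative, (3) shows that each pair inside $J$ contributes a non-positive amount to $\sum_{i\in J}v_i^pR_i(v)$. For large $T$ this gives another contradiction:

$$0\le\sum_{i\in J}v_i^pR_i(v)\le\sum_{i\in J}\ \sum_{j\sim i,\ j\notin J}v_i^pD\big(m_{ij},y_{ij}(v)\big)<0.$$

If $\min_{i\le k}v_i=1/T$ for infinitely many $T$, define $J$ by the limits of $1/(Tv_i)$ instead. Then $R_i(v)\le0$ on $J$ for large $T$. For $i\in J$ the ratios $y_{ij}(v)$ are bounded away from $0$, and they tend to $\infty$ if $j\notin J$. The same two arguments, with the inequalities reversed, contradict (L). ∎

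The condition becomes simpler when all the estimates are treated alike.

**Corollary 1.** *A heuristic $D(x,y)=\psi(y)$ is unconditional if and only if $\psi$ maps $\mathbb R_+$ onto $\mathbb R$, or $\psi(1/y)=-\psi(y)$ for all $y$. In particular, the geometric mean is the only unconditional unweighted power mean of finite order.*

*Proof.* Either property gives (U) and (L), the second one with $p=0$. Conversely, let $D$ be unconditional. For $p\ne0$ the factor $x^p$ is unbounded, so $E_p=x^p\psi(y)+y^p\psi(1/y)$ takes both signs. Thus only $p=0$ can occur in (U) and (L).

If $\psi$ is bounded below, (U) gives $\psi(y)\le-\psi(1/y)$. Then $\psi$ is also bounded above, and (L) gives the opposite inequality. The case of $\psi$ bounded above is symmetric. Finally, for $q\ne0$ the function $(y^q-1)/q$ is bounded on exactly one side, so it has neither property. ∎

*Remark 1.* For the original heuristic $E_0=y+1/y-2\ge0$. This is the inequality behind Saaty's bound $\lambda_{\max}\ge n$ [17], and its sign is opposite to the one required in (U). By contrast, Zermelo's equations [20] with winning shares $m_{ij}/(1+m_{ij})$ correspond to $D=\frac{x}{x+1}-\frac{x}{x+y}$. Here $E_0=0$, so this heuristic is unconditional.

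*Remark 2.* Suppose that experts use a scale $S\ne\{1\}$ that contains $1$ and is closed under inversion, such as Saaty's scale. Then a solution exists for all PC matrices with entries in $S$, incomplete ones included, if and only if (U) and (L) hold with $x$ restricted to $S$. The proof of sufficiency is unchanged. For necessity, restrict $P$ to $x\in S$ in Lemma 2 with $\gamma=\infty$. The sets $P_\pm$ remain non-empty, because $S$ has an element greater than $1$. The entries $m_{ij}=v_i/v_j$ contribute nothing and are left blank, and the graph stays connected through the references.

## 4 Linear heuristics that always have a solution

### 4.1 Admissible weights

For linear heuristics, no positive bound on the inconsistency that is independent of $n$ enlarges the set of admissible weights.

**Theorem 3.** *Let $f:\mathbb R_+\to\mathbb R_+$ be any function, and fix $r\ge1$ and $\varepsilon>0$. The following are equivalent.*

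1. *$A$ is a nonsingular M-matrix for all complete PC matrices, of any order, with $r$ references and $\mathcal K(M)<\varepsilon$.*
2. *The linear heuristic with weight function $f$ is unconditional.*
3. *There is $p\ge1$ such that*

$$f(1/x)=x^pf(x)\qquad\text{for all }x>0.\tag{8}$$

*Proof.* Condition (L) holds for every $f$. Furthermore,

$$E_p(x,y)=(y-1)\big(x^pf(x)-y^{p-1}f(1/x)\big).$$

If this is non-positive for all $y$ near $1$, the second factor must vanish at $y=1$, which is (8). Given (8),

$$E_p(x,y)=-f(1/x)(y-1)(y^{p-1}-1).$$

This expression is non-positive if $p\ge1$, and positive for all $y\neq1$ if $p<1$. Hence 3 ⇒ 2 by Theorem 2, and 2 ⇒ 1 by Theorem 1.

If statement 3 fails, the same computation shows that Lemma 2 applies for every $\gamma>1$. Choose a finite $\gamma$ with $1-\gamma^{-3}<\varepsilon$. Put $\beta=\max_{w\in V}f(w)$, and take the matrix and the vector $v$ provided for $B=r\beta$. Append $r$ references with $v_j=\mu_j=1$, and put $m_{ij}=v_i/v_j$ whenever $i$ or $j$ is a reference. Every triad satisfies

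$$m_{ij}m_{jl}m_{li}=y_{ij}(v)\,y_{jl}(v)\,y_{li}(v)>\gamma^{-3},$$

so $\mathcal K(M)<\varepsilon$. For $i\le k<j$ and all $y$ we have $D(m_{ij},y)>-f(v_i)\ge-\beta$. The argument leading to (6) shows that there is no solution. Thus statement 1 fails. ∎

The role of $p$ can be seen in a *cyclic example*. Take three groups of $N$ unknown concepts. The comparison is $1$ within a group, and $x>1$ from each group to the cyclically next one. There is one reference, with $m_{in}=z$ and $\mu_n=1/z$. Thus every direct estimate $m_{in}\mu_n$ equals $1$, and $\mathcal K(M)=1-x^{-3}$. By Lemma 1 and symmetry, a solution gives all the unknown concepts the same value $u$. If (8) holds with any real $p$, the equations reduce to

$$\frac1u=1+N\,\frac{f(x)}{f(z)}\,(x-1)(x^{p-1}-1).\tag{9}$$

As $N$ grows, the solution ceases to exist for $p<1$ and tends to zero for $p>1$. For $p=1$ it equals the direct estimate. Table 1 gives several instances.

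| $f(x)$ | $p$ | related method | $u$ |
|---|---|---|---|
| $1$ | $0$ | original HRE [9] | $2$ for $N=1$, none for $N\ge2$ |
| $1/(1+x)$ | $1$ | fair bets [5, 14, 15] | $1$ |
| $1/\sqrt x$ | $1$ | Theorem 5 | $1$ |
| $1/x$ | $2$ | – | $2/(2+N)$ |
| $1+1/x^2$ | $2$ | weighted least squares [2] | $8/(8+5N)$ |

**Table 1.** Weight functions and the solution of the cyclic example for $x=2$, $z=1$.

*Remark 3.* For $f(x)=x^{-\theta}$ we have $p=2\theta$, so these weights are unconditional exactly when $\theta\ge1/2$. For $\theta<1/2$ they already fail at $n=4$. Indeed, for $N=1$ the right side of (9) is negative if $\theta=0$ and $x=3$, or if $\theta\ne0$ and $z$ is chosen so that $f(z)$ is small enough.

### 4.2 Monotonicity

An unconditional heuristic will be called *monotone* if, on complete matrices, increasing an entry $m_{ij}$ with $i\le k$, $j\neq i$, and adjusting $m_{ji}$ accordingly, never decreases $\mu_i$. Related properties of the eigenvector method are studied in [4].

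**Theorem 4.** *An unconditional linear heuristic is monotone if and only if $p=1$ in (8) and $f$ is non-increasing.*

*Proof.* Let $p=1$ and let $f$ be non-increasing. Write the $i$-th equation as $\sum_{j}f(m_{ij})(m_{ij}\mu_j-\mu_i)=0$. The comparison $m=m_{ij}$ contributes $f(1/m)\mu_j-f(m)\mu_i$ to it, and the opposite amount to the $j$-th equation if $j\le k$. Increasing $m$ while $\mu$ is kept fixed raises this contribution by some $\delta\ge0$. So the new matrix $A'$ and the new solution $\mu'$ satisfy

$$A'(\mu'-\mu)=\delta(e_i-e_j),$$

where $e_1,\dots,e_k$ are the unit vectors and $e_j=0$ for $j>k$. Let $h\ge0$ be the $i$-th row of $(A')^{-1}$, and put $h_j=0$ for $j>k$. Then $\mu_i'-\mu_i=\delta(h_i-h_j)$.

By (8), the $l$-th column of $A'$ has the sum $\sum_{s>k}f(m'_{ls})>0$. If $h_l$ is a largest entry of $h$, then $(hA')_l$ is at least $h_l$ times this sum, and so it is positive. Since $hA'=e_i^T$, this forces $l=i$. Thus $h_i\ge h_j$ and $\mu_i'\ge\mu_i$.

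Conversely, let the heuristic be monotone. Take $k=1$, one reference with $m_{12}=x$ and $\mu_2=\xi$, and $N$ further references with $m_{1j}=\mu_j=1$. Then

$$\mu_1=\frac{\xi\,xf(x)+Nf(1)}{f(x)+Nf(1)}$$

is non-decreasing in $x$ for all $\xi$ and $N$. Letting $\xi\to0$ shows that $f$ is non-increasing. Multiplying by $N/\xi$, and letting first $\xi$ and then $N$ tend to infinity, shows that $xf(x)$ is non-decreasing. Hence for $z\ge1$ we have $f(1/z)\le zf(1)$, and by (8), $f(z)\le z^{1-p}f(1)$.

Suppose that $p>1$, so that $f(z)\to0$ as $z\to\infty$. Take $k=3$, $n=4$, $m_{13}=m_{23}=1$, $m_{i4}=z$ and $\mu_4=1/z$. For $m_{12}=1$ all three unknown values equal $1$. For $m_{12}=2$, multiply the $i$-th equation by $\mu_i^{p-1}$ and add the results. Using (8) we obtain

$$\sum_{i<j\le3}f(m_{ij})(\mu_i-m_{ij}\mu_j)\big(\mu_i^{p-1}-(m_{ij}\mu_j)^{p-1}\big)=f(z)\sum_{i\le3}\mu_i^{p-1}(1-\mu_i)\le3f(z).$$

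The left side is a continuous non-negative function on $[0,\infty)^3$, homogeneous of degree $p$ and independent of $z$. It vanishes only if $\mu_1=2\mu_2$ and $\mu_1=\mu_3=\mu_2$, that is, at the origin. Therefore $\mu_1\to0$ as $z\to\infty$. For large $z$, increasing $m_{12}$ from $1$ to $2$ decreases $\mu_1$, a contradiction. Hence $p=1$. ∎

### 4.3 Discrepancy

It remains to ask how far the result may lie from the direct estimate. For $0<\kappa<1$ let us denote

$$\Delta_f(\kappa)\overset{df}{=}\sup\ \max_{i<n}\ \max\left\{\frac{\mu_i}{m_{in}\mu_n},\frac{m_{in}\mu_n}{\mu_i}\right\}.$$

The supremum is taken over complete PC matrices of all orders with $\mathcal K(M)\le\kappa$ and the single reference $c_n$. If one of them has no solution, put $\Delta_f(\kappa)=\infty$.

**Theorem 5.** *For every weight function $f$ and every $0<\kappa<1$ we have $\Delta_f(\kappa)\ge1/(1-\kappa)$, with equality if and only if $f(x)=f(1)/\sqrt x$ for all $x$. For this $f$, any complete PC matrix and any number of references, the solution satisfies*

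$$\alpha\min_{j>k}m_{ij}\mu_j\ \le\ \mu_i\ \le\ \alpha^{-1}\max_{j>k}m_{ij}\mu_j\qquad(i\le k),\tag{10}$$

*where $\alpha=1-\mathcal K(M)$.*

*Proof.* Let $f(x)=1/\sqrt x$; a constant factor does not change the solution. For every $i\le n$, references included, put

$$d_i=\sum_{l=1}^n\sqrt{m_{li}},\qquad\hat\mu_i=\frac1{d_i}\sum_{l=1}^n\sqrt{m_{il}}\,\mu_l.$$

The equations say that $\hat\mu_i=\mu_i$ for $i\le k$. Two rows can be compared as is done for the eigenvector in [11, Lemma 1]. By (1),

$$\sqrt{m_{il}}\le\sqrt{m_{ij}/\alpha}\,\sqrt{m_{jl}},\qquad\sqrt{m_{li}}\ge\sqrt{\alpha/m_{ij}}\,\sqrt{m_{lj}}.$$

These inequalities, together with those obtained by exchanging $i$ and $j$, give

$$\alpha\,m_{ij}\hat\mu_j\le\hat\mu_i\le\alpha^{-1}m_{ij}\hat\mu_j.\tag{11}$$

Changing the order of summation gives $\sum_id_i\hat\mu_i=\sum_ld_l\mu_l$, and so $\sum_{j>k}d_j(\hat\mu_j-\mu_j)=0$. Thus some reference has $\hat\mu_j\le\mu_j$, and some reference has $\hat\mu_j\ge\mu_j$. Applying (11) to these two proves (10). In particular $\Delta_f(\kappa)\le a$, where $a\overset{df}{=}1/(1-\kappa)$.

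Now let $f$ be any weight function with $\Delta_f(\kappa)\le a$. It is enough to show that $\Delta_f(\kappa)=a$ and $f(x)=f(1)/\sqrt x$. Theorem 3 with $r=1$ and $\varepsilon=\kappa$ gives (8) with $p\ge1$. Formula (9) with $x=a^{1/3}$, $z=1$ and $N\to\infty$ excludes $p>1$. So $p=1$ and $E_1=0$. By (3), $\sum_{i=1}^n\mu_iR_i(\mu)=0$. With a single reference, the solution therefore also satisfies $R_n(\mu)=0$.

Fix $x>0$ and $\eta\in\{a,1/a\}$. Take an unknown concept $c_1$, the reference $c_n$, and two groups $G,H$ of $N$ unknown concepts each. Comparisons within a group equal $1$, and the others are

$$m_{GH}=ax,\quad m_{nG}=1,\quad m_{nH}=x,\quad m_{1G}=1/x,\quad m_{1H}=1,\quad m_{1n}=\eta/x.$$

Every triad product is $1$, $a$ or $1/a$, so $\mathcal K(M)=\kappa$. By Lemma 1 the solution is constant on each group. Rescale it so that $\mu_1+\mu_n+\mu_G+\mu_H=1$. Divide all $n$ linear equations by $N$ and let $N\to\infty$. Every limit point satisfies

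$$\mu_G=ax\mu_H,\qquad\mu_n=x\mu_H\,\varphi\!\left(\frac{f(x)}{f(1)}\right),\qquad\mu_1=\mu_H\,\varphi\!\left(\frac{f(1)}{f(1/x)}\right),$$

where $\varphi(s)=(a+s)/(1+s)$. The normalisation forces $\mu_H>0$. Hence

$$\frac{m_{1n}\mu_n}{\mu_1}\to\eta\,\omega,\qquad\text{where }\ \omega=\frac{\varphi\big(f(x)/f(1)\big)}{\varphi\big(f(1)/f(1/x)\big)}.$$

The two choices of $\eta$ give $\Delta_f(\kappa)\ge a\max\{\omega,1/\omega\}$. Thus $\Delta_f(\kappa)=a$ and $\omega=1$. Since $a>1$, the function $\varphi$ is injective, so $f(x)f(1/x)=f(1)^2$. Together with $f(1/x)=xf(x)$ this yields $f(x)=f(1)/\sqrt x$. ∎

## 5 Summary

The original HRE system needs a bound on the inconsistency because it combines linearity with equal weights. Either feature can be kept without such a bound. Among deviation heuristics, conditions (U) and (L) describe exactly those that have a solution for every PC matrix. Among weighted arithmetic means they reduce to $f(1/x)=x^pf(x)$ with $p\ge1$. On complete matrices the weights $1/\sqrt{m_{ij}}$ are also monotone, and they give the smallest worst-case discrepancy of any linear heuristic.

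The necessity statements concern matrices of unrestricted size and weights that depend on a single comparison. For a fixed size, or for complete matrices on a finite scale, the conditions remain sufficient, but their necessity is not claimed.
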